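# Optimal Recovery in Multi-Pass Cone-Beam Tomography under a Pointwise Dose Limit

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines, up to logarithmic factors, how accurately a 3D object that is $C^2$ away from a uniformly $C^2$ surface can be recovered with limited radiation. The scan has $r$ passes, and the beam intensity in each pass may depend on the earlier data. The total exposure is at most $n$ and the expected dose at every point is at most $D$, where $n\le D\le\infty$. For white noise and for photon counts, the minimax mean square error is $\tau_r$, where $\tau_0=1$ and $\tau_i^3=\max(\tau_{i-1}/n,\ \tau_{i-1}^{1/2}/D)$. The lower bound allows all lines in space. The upper bound uses only sources on a fixed smooth curve satisfying Tuy's transversality condition. At the pointwise dose of a uniform scan with noise level $\varepsilon$, the optimal rate is therefore $\varepsilon^{\frac45(1-6^{-r})}$. The shearlet rate $\varepsilon^{2/3}$ of Guo and Labate is the case $r=1$.

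**Keywords** cone-beam tomography · minimax rates · radiation dose · sequential design · shearlets

**Mathematics Subject Classification** 44A12 · 42C40 · 62G20 · 62L05

## 1 Introduction

An X-ray beam that crosses a body along a line $\ell$ is attenuated by the factor $e^{-Pf(\ell)}$. Here $f$ is the attenuation coefficient and $Pf(\ell)=\int_\ell f$ is its X-ray transform. The data are noisy because only finitely many photons are used: a noise level $\varepsilon$ corresponds to an exposure of order $\varepsilon^{-2}$. Guo and Labate [11] proved that shearlet thresholding recovers piecewise smooth objects with mean square error (MSE) $\varepsilon^{2/3}$, up to logarithms, and that no estimator does better.

Their theorem concerns one experiment, in which all lines in space are exposed once and equally. The question behind it is how good an image a given amount of radiation can produce. Three further facts then matter:

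- Radiation damage is local, so the dose must be limited at every point [14].
- The dose can be spent in several passes, each guided by the earlier ones.
- The source of a scanner moves on a curve, so most lines are unavailable.

We answer the question with all three taken into account. Let $n$ bound the total exposure and let $D\ge n$ bound the expected dose at each point. Define

$$\tau_0=1,\qquad \tau_i=\max\Big(\frac{\tau_{i-1}}{n},\ \frac{\tau_{i-1}^{1/2}}{D}\Big)^{1/3}.\tag{1}$$

For the piecewise $C^2$ class of Section 2.1, the minimax MSE with $r$ passes lies between $c(\log n)^{-6}\tau_r$ and $C(\log n)^3\tau_r$, uniformly in $r$ and $D$. This holds whether all lines are available or only those meeting a curve that satisfies Tuy's condition (T) below. For $n=\varepsilon^{-2}$, the exponents of $\varepsilon$ are as follows.

| passes | 1 | 2 | 3 | $r$ | unlimited |
|---|---|---|---|---|---|
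| dose of the uniform scan, $D=n$ | $2/3$ | $7/9$ | $43/54$ | $\frac45(1-6^{-r})$ | $4/5$ |
| no pointwise limit, $D=\infty$ | $2/3$ | $8/9$ | $26/27$ | $1-3^{-r}$ | $1$ |

Thus no exposure pattern fixed in advance improves the exponent of [11]. A second pass does improve it, without raising the dose anywhere in the object.

We assume that the beam can be modulated freely. Our estimator is defined by a search over the class, and we make no claim about its running time. The logarithmic factors are not optimized.

### 1.1 Background and Motivation

The near-optimal recovery of edges from uniformly exposed data was established in [3, 5] in the plane and in [11] in space. For direct point samples of an image, sequential design is known to improve edge estimation [4, 12, 15]. In tomography, edges are detected by the rays tangent to them [21], and several adaptive scanning methods exploit edge information [2, 13, 7]. Their gains are demonstrated numerically. We know of no earlier determination of the tomographic rate under a pointwise dose limit, or of its dependence on the number of passes.

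The recursion (1) has a geometric explanation. Suppose that the tangent planes of the edge are known to within an angle $s$. The rays that graze the edge at this angle form a fraction $s^2$ of all rays. We show that, if only sources crossing the tangent plane transversally are used, they form at most a fraction of about $s$ of the rays through any point. Their intensity can therefore be raised to

$$\Phi(s)=\min(ns^{-2},\,Ds^{-1}).$$

A shearlet of size $\rho\times\rho\times\rho^2$ that is aligned with the edge can be measured essentially from these rays alone. It detects the edge when $\rho^6\Phi(s)\gtrsim1$. With $\tau_{i-1}=s^2$ and $\tau_i=\rho^2$, this is (1).

Several ingredients are borrowed. The inversion formula of Section 3 is the dual form of Grangeat's formula [10], with a smooth redundancy weight as in [6, 16]. Our atoms are modelled on compactly supported shearlets [17]. The lower bound starts from the perturbed sphere of [3, 11] and ends with Assouad's argument for adaptive measurements, as in [1]. Exponents that converge geometrically in the number of rounds also occur for batched bandits [20]. The main new steps are the localization of the cone-beam dual functions, the dose bound for grazing rays, and a lower bound that conceals one scale of the edge from each pass.

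### 1.2 Paper Organization

Section 2 defines the objects, the scans and the atoms. Section 3 derives the cone-beam decomposition and the dose bound. Section 4 proves the upper and lower bounds on the MSE. Two lemmas are proved in the Appendix.

## 2 Objects, Scans and Shearlet Atoms

Throughout, $L=\log n$ and $n$ is large. The constants $c,C$ and the threshold for $n$ depend only on the number $A$ and the curve $\Gamma$ introduced below. We write $\mathbb B(x,s)$ for a closed ball and $\Omega=\mathbb B(0,1)$.

### 2.1 Piecewise smooth objects

Fix $A\ge4$. The class $\mathcal E^2(A)$ consists of the functions
$$f=f_0+f_1\chi_B .$$
Here $f_0,f_1\in C^2(\mathbb R^3)$ are supported in $\Omega$ and have $C^2$ norm at most 1. The set $B\subset\Omega$ is bounded by a closed $C^2$ surface $\Sigma$, the *edge*. Each point of $\Sigma$ is touched by two open balls of radius $1/A$, one inside $B$ and one outside. This is the model of [11], with the uniform regularity of the edge expressed by the ball condition. The jump $f_1$ may vanish on parts of $\Sigma$.

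Let $\nu_\Sigma$ be the outer normal. We use the following standard consequences of the ball condition ([8], [9, Section 14.6]).

- In a ball of fixed radius about each of its points, $\Sigma$ is a graph over the tangent plane with bounded $C^2$ norm.
- For $s\le1$, $\Sigma$ is covered by $Cs^{-2}$ balls of radius $s$ centered on it, and its $s$-neighborhood has volume at most $Cs$.
- There is $d_\Sigma\in C^2(\mathbb R^3)$, with bounded first and second derivatives, that equals the signed distance within $1/(2A)$ of $\Sigma$ and has modulus at least $1/(2A)$ elsewhere.

For $x\in\mathbb R^3$ and $\nu\in S^2$, we say that $\Sigma$ is *$\sigma$-tangent to* $(x,\nu)$ if
$$|d_\Sigma(x)|\le\sigma^2\quad\text{and}\quad \min_\pm|\nabla d_\Sigma(x)\pm\nu|\le\sigma .$$

### 2.2 Multi-pass scans

An *$r$-pass scan* chooses finite measures $m_1,\dots,m_r$ on the set of lines meeting $\Omega$. The exposure $m_i$ may depend measurably on the data of the earlier passes and on auxiliary randomness. Given the past, pass $i$ yields data in one of two models.

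**(W)** *White noise.* We observe $Y_i(G)=\int G\,Pf\,dm_i+W_i(G)$ for $G\in L^2(m_i)$. Here $W_i$ is a centered Gaussian process with covariance $\int G_1G_2\,dm_i$.

**(P)** *Photon counts.* We observe a Poisson process with intensity $e^{-Pf}dm_i$.

Let $|\ell\cap X|$ denote length and $|X|$ volume. The scan is *$(n,D)$-admissible* if the total mass of $\sum_i m_i$ never exceeds $n$ and

$$\mathbb E_f\sum_i\int|\ell\cap X|\,dm_i(\ell)\le D\,|X|\qquad\text{for all Borel }X\subset\Omega,\ f\in\mathcal E^2(A).\tag{2}$$

So dose is measured by incident path length per unit volume. The experiment of [11] is (W) with $r=1$ and $m_1$ equal to $\varepsilon^{-2}$ times the invariant measure on lines. It has $n\simeq D\simeq\varepsilon^{-2}$.

A *source curve* $\Gamma$ is a finite union of compact $C^\infty$ arcs disjoint from $\Omega$. We parametrize it by arc length as $a(\lambda)$, $\lambda\in I$, with $a$ one-to-one off a finite set. We assume Tuy's condition [22]:

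**(T)** Every plane meeting $\Omega$ is crossed transversally by $\Gamma$ at an interior point of an arc.

Two orthogonal circles about the origin of radius greater than $\sqrt2$ satisfy (T). So does one such circle of radius greater than 1 together with a long enough perpendicular segment. A single helix violates (T) at its osculating planes, and our upper bound does not cover it.

Let $\mathcal M_r(n,D)$ be the infimum of
$$\sup_{f\in\mathcal E^2(A)}\mathbb E_f\|\tilde f-f\|_2^2$$
over admissible $r$-pass scans and estimators $\tilde f$. Let $\mathcal M_r^\Gamma(n,D)$ be the same infimum over scans that use only lines meeting $\Gamma$. Clearly $\mathcal M_r\le\mathcal M_r^\Gamma$.

### 2.3 The atoms

Fix smooth, radial, nonnegative functions $\varphi$ on $\mathbb R^3$ and $\phi$ on $\mathbb R^2$, each supported in the unit ball and with integral 1. The *isotropic atoms* are
$$\varphi_{x_0,h}(x)=h^{-3}\varphi((x-x_0)/h).$$
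Choose $v_0\in C_c^\infty(\mathbb R)$ with $v_0(t)=t^4/24$ on $[-A,A]$, and put $v=v_0^{(4)}$. In orthonormal coordinates $(x',x_3)$ with origin $x_0$ and third axis $\nu$, the *shearlet atoms* are
$$\psi_{x_0,\nu,\rho}=\rho^{-2}\partial_3\Psi,\qquad \Psi(x)=\phi(x'/\rho)\,v(x_3/\rho^2).$$
They have five vanishing moments in the direction $\nu$.

**Lemma 1** *Let $f\in\mathcal E^2(A)$ and let $\rho$ be small. Then*
$$\langle f,\psi_{x_0,\nu,\rho}\rangle=\rho^{-2}\int_\Sigma f_1\Psi\;\nu\cdot\nu_\Sigma\,dS+O(\rho^2).$$
*If $x_0\in\Sigma$ and $\nu=\nu_\Sigma(x_0)$, this equals $f_1(x_0)+O(\rho^2)$.*

**Proof.** The first formula follows from the divergence theorem, since $\operatorname{supp}\Psi$ has volume $O(\rho^4)$. In the tangent case, $\Sigma$ is locally a graph $x_3=H(x')$ with $|H|\le A|x'|^2$. On this graph $\Psi=\phi(x'/\rho)$ and $\nu\cdot\nu_\Sigma\,dS=dx'$. Now expand $f_1(x',H(x'))$ to first order and use that $\phi$ is even. □

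## 3 Cone-Beam Inversion via Shearlet Atoms

Let $\mathcal R$ be the set of *rays* $(\lambda,\theta)\in I\times S^2$ for which the half-line $a(\lambda)+\mathbb R_+\theta$ meets $\Omega$, and let $d\mu=d\lambda\,d\theta$. Off a null set, a ray is determined by its line, and we identify the two. By polar coordinates, the exposure $q\,d\mu$ has dose density

$$\int_I|x-a(\lambda)|^{-2}\,q\Big(\lambda,\frac{x-a(\lambda)}{|x-a(\lambda)|}\Big)d\lambda,\qquad x\in\Omega.\tag{3}$$

### 3.1 Dual functions

By (T) and compactness, there are $\kappa>0$ and a smooth $\zeta\ge0$ on $I\times S^2$ with two properties. It is supported where $\lambda$ is interior and $|a'(\lambda)\cdot\omega|\ge2\kappa$, and
$$Z(\omega,s)=\sum_{\lambda:\,a(\lambda)\cdot\omega=s}\frac{\zeta(\lambda,\omega)}{|a'(\lambda)\cdot\omega|}>0\qquad\text{for }|s|\le1 .$$
The function $Z$ is smooth by the implicit function theorem. Take $\zeta_0\in C_c^\infty(\mathbb R)$ equal to 1 near $[-1,1]$ and supported where $\min_\omega Z>0$. Put
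$$M(\lambda,\omega)=\zeta(\lambda,\omega)\,\zeta_0(a\cdot\omega)/Z(\omega,a\cdot\omega),\qquad a=a(\lambda).$$
For every continuous $G$, a change of variables gives
$$\int_IM(\lambda,\omega)\,G(a(\lambda)\cdot\omega)\,d\lambda=\int_{\mathbb R}\zeta_0G\,ds.\tag{4}$$
We extend $M$ to be positively homogeneous of degree 1 in $\omega$.

For $\psi\in C_c^\infty(\mathbb R^3)$, let $R\psi(\omega,s)$ be its integral over the plane $x\cdot\omega=s$, and let primes denote derivatives in $s$. Define the *dual function*
$$U\psi(\lambda,\theta)=-\frac1{8\pi^2}\int_{S^2}M(\lambda,\omega)\,(R\psi)'(\omega,a\cdot\omega)\,\delta'(\theta\cdot\omega)\,d\omega .$$
It is homogeneous of degree $-2$ in $\theta\ne0$. For a unit vector $\theta$ we have $\int_{S^2}H\,\delta'(\theta\cdot\omega)\,d\omega=-\int_{S^2\cap\theta^\perp}\partial_\theta H$, where $\partial_\theta$ is the derivative in the direction $\theta$.

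Let $\mathcal G(x_0,\nu,s)$ be the set of rays such that $|a'(\lambda)\cdot\nu|\ge\kappa$, $|\theta\cdot\nu|\le s$, and the line contains a point $p$ with
$$|p-x_0|\le s,\qquad|(p-x_0)\cdot\nu|\le s^2 .$$
In this section, $x_0$ ranges over a fixed closed ball that is slightly larger than $\Omega$ and disjoint from $\Gamma$.

**Theorem 1** *Assume (T). For $f\in\mathcal E^2(A)$ and $\psi\in C_c^\infty(\mathbb R^3)$,*
$$\langle f,\psi\rangle=\int_{\mathcal R}Pf\;U\psi\,d\mu.\tag{5}$$
*Moreover, for $0<h,\rho\le1/2$:*

*(a) $\int|U\varphi_{x_0,h}|^2d\mu\le Ch^{-4}\log(1/h)$.*

*(b) $|U\psi_{x_0,\nu,\rho}|\le C\rho^{-5}$ everywhere. For $\rho\le s\le1$, we have $|U\psi_{x_0,\nu,\rho}|\le C\rho^{-5}(\rho/s)^4$ outside $\mathcal G(x_0,\nu,s)$.*

**Proof.** For $x\in\Omega$, (4) and the Radon inversion formula [19] give
$$\int_IU\psi(\lambda,x-a(\lambda))\,d\lambda=-\frac1{8\pi^2}\int_{S^2}(R\psi)''(\omega,x\cdot\omega)\,d\omega=\psi(x).$$
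The exchange of integrals is justified by mollifying $\delta$, since $|x-a|\ge c$. Multiplying by $f(x)$ and integrating in polar coordinates about $a(\lambda)$ proves (5).

*Rescaling.* Let $\psi(x)=(\det E)^{-1}\psi_0(E^{-1}(x-x_0))$, with $E$ symmetric and positive definite. Put
$$b=E^{-1}(a-x_0),\qquad\vartheta=\frac{E^{-1}\theta}{|E^{-1}\theta|},\qquad y=b-(b\cdot\vartheta)\vartheta .$$
Substitute $\eta=E\omega/|E\omega|$, so that $d\eta=\det E\,|E\omega|^{-3}d\omega$. The factors $M$, $(R\psi)'$ and $\delta'$ contribute the powers $1$, $-2$ and $-2$ of $|E\omega|$. Hence
$$U\psi(\lambda,\theta)=\frac{1}{8\pi^2\det E\,|E^{-1}\theta|^2}\int_{S^2\cap\vartheta^\perp}\partial_\vartheta\big[M(\lambda,E^{-1}\eta)\,(R\psi_0)'(\eta,b\cdot\eta)\big]d\eta.\tag{6}$$
On this circle $b\cdot\eta=y\cdot\eta$. The integrand is therefore supported on arcs of total length at most $C/(1+|y|)$.

*Proof of (a).* Here $E=h\,\mathrm{Id}$, $|b|\le C/h$ and $|y|=\operatorname{dist}(x_0,\ell)/h$. So
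$$|U\varphi_{x_0,h}|\le Ch^{-3}\big(1+\operatorname{dist}(x_0,\ell)/h\big)^{-1}.$$
Square this bound and integrate in $\theta$, using $|a-x_0|\ge c$.

*Proof of (b).* Take $\nu=e_3$, $E=\operatorname{diag}(\rho,\rho,\rho^2)$ and $\psi_0=\partial_3^5(\phi\otimes v_0)$. The bracket in (6) equals
$$\rho^{-2}N(\eta)\,\big(\partial_s^6R(\phi\otimes v_0)\big)(\eta,b\cdot\eta),\qquad N(\eta)=\eta_3^5\,M(\lambda,(\rho\eta',\eta_3)).$$
Since $M$ is homogeneous and $|(\rho\eta',\eta_3)|\ge|\eta_3|$, we have $|\partial^\gamma N|\le C|\eta_3|^{5-|\gamma|}$ near the unit sphere for $|\gamma|\le5$.

The point $p=x_0+Ey$ lies on the line, and
$$|b\cdot\vartheta|=|a-p|\,|E^{-1}\theta|\le C(1+|y|)\,|E^{-1}\theta| .$$
Also $|E^{-1}\theta|\ge1/\rho$. Expanding the derivative in (6), we find that $|U\psi|$ is at most $C\rho^{-5}(1+|y|)$ times the sum of the moduli of three integrals of the form
$$J=\int_{S^2\cap\vartheta^\perp}N_1(\eta)\,(\partial_s^6H)(\eta,y\cdot\eta)\,d\eta .$$
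Here $N_1$ is $N$ or $\partial_\vartheta N$. The function $H(\eta,s)$ has uniformly bounded derivatives and vanishes for $|s|\ge C$. It follows that
$$|U\psi|\le C\rho^{-5}\sup\{|\eta_3|^4:\ \eta\in S^2\cap\vartheta^\perp\cap\operatorname{supp}N\}.\tag{7}$$
This gives the global bound. A ray outside $\mathcal G(x_0,\nu,s)$ falls under one of three cases.

1. *$|a'\cdot\nu|<\kappa$.* Unit vectors $\omega$ in the support of $M(\lambda,\cdot)$ then have $|\omega'|\ge\kappa$. So $|\eta_3|\le\rho/\kappa$ in (7).

2. *$|\theta_3|>s$.* Unit vectors $\eta\perp\vartheta$ then have $|\eta_3|\le|\vartheta'|\le\rho/s$, and (7) applies again.

3. *The line has no admissible point $p$.* Then $|y|>s/\rho$. By the global bound, we may assume that $|y|$ is large. On each of the two supporting arcs, $y\cdot\eta/|y|$ is a smooth coordinate. The arc contributes $|y|^{-1}\int K(t/|y|,t)\,dt$ to $J$, where $K$ has four bounded derivatives in its first variable. In its second variable, $K$ is the sixth derivative of a function supported in $|t|\le C$. Expand $K$ to third order in the first variable. The polynomial terms integrate to zero, so $|J|\le C|y|^{-5}$ and $|U\psi|\le C\rho^{-5}|y|^{-4}$. □

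### 3.2 Grazing rays and their dose

Let $S$ be the edge of an element of $\mathcal E^2(A)$. Let $\mathcal G(S,s)$ be the set of rays whose line contains a point $p$ with
$$|d_S(p)|\le s^2,\qquad|\theta\cdot\nabla d_S(p)|\le s,\qquad|a'(\lambda)\cdot\nabla d_S(p)|\ge\kappa/2 .$$
The last condition prevents focusing. If $S$ contained part of a cone over $\Gamma$, all its rulings would be tangent rays through one point.

**Theorem 2** *For $0<s\le1$:*

*(a) $\mu(\mathcal G(x_0,\nu,s))\le Cs^4$ and $\mu(\mathcal G(S,s))\le Cs^2$.*

*(b) The exposure $\chi_{\mathcal G(S,s)}d\mu$ has dose density at most $Cs\log(2/s)$ at every point of $\Omega$.*

*(c) If $S$ is $\sigma$-tangent to $(x_0,\nu)$ and $s+\sigma\le c$, then $\mathcal G(x_0,\nu,s)\subset\mathcal G(S,C(s+\sigma))$.*

**Proof.** Part (c) is Taylor's formula for $d_S$ at $x_0$. In (a) and (b) we may assume that $s$ is small. If $|G''|\le C$ on $I$, then
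$$|\{\lambda:\ |G|\le t,\ |G'|\ge\kappa/4\}|\le Ct.\tag{8}$$
To see this, split $I$ into boundedly many intervals on which $G'$ varies by less than $\kappa/8$.

(a) A ray in $\mathcal G(x_0,\nu,s)$ has $|(a(\lambda)-x_0)\cdot\nu|\le Cs$. By (8), this confines $\lambda$ to a set of measure $Cs$. The line also has a segment of length $s$ in the box
$$\{|x-x_0|\le2s,\ |(x-x_0)\cdot\nu|\le2s^2\},$$
which has volume $O(s^4)$. For fixed $\lambda$, polar coordinates then confine $\theta$ to a set of measure $Cs^3$. This proves the first bound, also with $\kappa/4$ in place of $\kappa$. With that replacement, $\mathcal G(S,s)$ is covered by $Cs^{-2}$ sets $\mathcal G(y,\nu_S(y),Cs)$ with $y\in S$. The second bound follows.

(b) Fix $x\in\Omega$. Let $I_x$ be the set of $\lambda$ whose ray through $x$ lies in $\mathcal G(S,s)$, and put $z(t,\lambda)=x+t(a(\lambda)-x)$. For each $\lambda\in I_x$, Taylor's formula gives an interval of $t\in[-C,C]$, of length $s$, on which
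$$|d_S(z)|\le Cs^2,\qquad|a'(\lambda)\cdot\nabla d_S(z)|\ge\kappa/4 .$$
For fixed $t\ne0$, the function $G(\lambda)=d_S(z(t,\lambda))/t$ has $G'=a'\cdot\nabla d_S(z)$ and $|G''|\le C$. By (8) and Fubini's theorem,
$$s\,|I_x|\le C\int_{-C}^C\min(1,s^2/|t|)\,dt\le Cs^2\log(2/s).$$
Now apply (3). □

## 4 Optimal Inversion under a Dose Limit

Put $F(t)=\Phi(\sqrt t)^{-1/3}$, so that (1) reads $\tau_i=F(\tau_{i-1})$. The function $F$ is increasing, and
$$K^{1/6}F(t)\le F(Kt)\le K^{1/3}F(t)\qquad(K\ge1).\tag{9}$$
Its positive fixed point is $\tau_\infty=\max(n^{-1/2},D^{-2/5})$. Hence $\tau_r$ decreases to $\tau_\infty$, and
$$\tau_\infty^{-6^{-r}}\le\tau_r/\tau_\infty\le\tau_\infty^{-3^{-r}}.\tag{10}$$
In particular, $\tau_r\le2\tau_\infty$ for $r\ge r_*:=\lceil\log_3L\rceil$.

### 4.1 Estimating the coefficients in one pass

Put $h_0=Ln^{-1/6}$. Let $\mathcal F$ consist of the atoms

- $\varphi_{x,h}$ with $\operatorname{dist}(x,\Omega)\le h_0$ and $h_0\le h\le h_0^{3/4}$;
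- $\psi_{x,\nu,\rho}$ with $x\in\Omega$, $\nu\in S^2$ and $n^{-1/4}\le\rho\le h_0^{1/2}$.

Let $\mathcal F_0\subset\mathcal F$ correspond to an $n^{-2}$-net of parameters, with $O(n^{12})$ elements. Replacing an atom by its neighbor in the net changes it by at most $1/n$ in $L^1$.

Given a surface $S$, we use the intensity
$$q_S=\frac{c_*n}{L}+\frac{c_*}{L^3}\sum_{s\in[1/n,1]\text{ dyadic}}\Phi(s)\,\chi_{\mathcal G(S,s)} .$$
When $S=\emptyset$, the sum is omitted. By Theorem 2(a,b) and $n\le D$, we can fix $c_*>0$ so that
$$q_S\,d\mu\ \text{ has mass at most }n/L\text{ and dose density at most }D/L.\tag{11}$$
Write $V_S(\psi)=\int|U\psi|^2q_S^{-1}\,d\mu$.

**Lemma 2** *Let $\psi=\psi_{x,\nu,\rho}\in\mathcal F$ and $\rho/2\le\rho'\le1$. Suppose that $\rho'=1$ or that $S$ is $K\rho'$-tangent to $(x,\nu)$. Then*
$$V_S(\psi)\le C_KL^3\rho^{-6}/\Phi(\rho').$$

**Proof.** Let $\mathcal G_j=\mathcal G(x,\nu,2^j\rho)$ as long as $2^j\rho\le1$. For the next value of $j$ let $\mathcal G_j=\mathcal R$, and let $\mathcal G_{-1}=\emptyset$. We claim that
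$$q_S\ge c_KL^{-3}4^{-j}\Phi(\rho')\quad\text{on }\mathcal G_j .$$
If $2^j\rho'$ exceeds a small constant, then $4^{-j}\Phi(\rho')\le Cn$, and the constant term of $q_S$ suffices. Otherwise, Theorem 2(c) gives $\mathcal G_j\subset\mathcal G(S,s)$ for a dyadic $s\simeq2^j\rho'$, and $\Phi(s)\ge c_K4^{-j}\Phi(\rho')$. This proves the claim.

Applying Theorems 1(b) and 2(a) on each set $\mathcal G_j\setminus\mathcal G_{j-1}$, we obtain
$$V_S(\psi)\le C_K\sum_{j\ge0}\rho^{-10}2^{-8j}\,(2^j\rho)^4\,\frac{L^34^j}{\Phi(\rho')}\le \frac{C_KL^3}{\rho^{6}\,\Phi(\rho')}.\qquad\square$$

The next two lemmas are proved in the Appendix.

**Lemma 3** *In either noise model, there is a pass on $\mathcal R$ with total exposure at most $\int q_S\,d\mu$ and mean exposure at most $q_S\,d\mu$, for which the following holds. Each $\psi\in\mathcal F$ has an estimator $\hat c_\psi$ such that, for every $f\in\mathcal E^2(A)$, with probability at least $1-n^{-14}$,*
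$$|\hat c_\psi-\langle f,\psi\rangle|\le\sigma_S(\psi):=CL\,V_S(\psi)^{1/2}+1/n .$$
*In model (W), the exposure is exactly $q_S\,d\mu$.*

**Lemma 4** *There are constants $K_1,K_2\ge1$ with the following property. Let $f,g\in\mathcal E^2(A)$ have edges $\Sigma,S$, and suppose that $u=f-g$ satisfies*
$$|\langle u,\varphi_{x,h}\rangle|\le h_0^3/h^2\qquad\text{for all }\varphi_{x,h}\in\mathcal F.\tag{12}$$

*(a) $|u(x)|\le Ch_0+2|f_1(x)|$ everywhere, and $|u(x)|\le Ch_0$ if $\operatorname{dist}(x,\Sigma)>3h_0$.*

*(b) The integral of $u^2$ over $\{\operatorname{dist}(x,\Sigma)>3h_0\}$ is at most $Ch_0^3$.*

*(c) Let $y\in\Sigma$, $\alpha=|f_1(y)|\ge K_1h_0$ and $\rho^2\le h_0$. Suppose that $|\langle u,\psi_{z,\nu_\Sigma(z),\rho}\rangle|\le\alpha/2$ for all $z\in\Sigma\cap\mathbb B(y,\rho)$. Then $S$ is $K_2\rho$-tangent to $(z,\nu_\Sigma(z))$ for all these $z$.*

### 4.2 Recovery by multi-pass scanning

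Fix a sequence in $\mathcal E^2(A)$ that is dense in the $L^1$ norm, each term with a specified edge. Start with $S_0=\emptyset$. In pass $i$, apply Lemma 3 with $S=S_{i-1}$. Let $g^{(i)}$ be the first term $g$ of the sequence such that
$$|\langle g,\psi\rangle-\hat c_\psi|\le2\sigma_{S_{i-1}}(\psi)\qquad\text{for all }\psi\in\mathcal F_0 .$$
If no term qualifies, take the first term of the sequence. Let $S_i$ be the edge of $g^{(i)}$. The estimator is $\tilde f=g^{(r)}$.

**Theorem 3** *Let $\Gamma$ satisfy (T). In both noise models, for all large $n$, all $D\in[n,\infty]$ and all $r\ge1$,*
$$\mathcal M_r^\Gamma(n,D)\le C(\log n)^3\,\tau_r .$$
*In model (W), the scan obeys the dose limit for every realization.*

**Proof.** By (10), we may assume $r\le r_*\le L$. The scan is then admissible by (11).

With probability at least $1-1/n$, the bound of Lemma 3 holds in every pass for every $\psi\in\mathcal F_0$. The complementary event contributes $O(1/n)$ to the risk, so we work on this event. By density, a qualifying $g^{(i)}$ exists, and
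$$|\langle f-g^{(i)},\psi\rangle|\le3\sigma_{S_{i-1}}(\psi),\qquad\psi\in\mathcal F_0.\tag{13}$$
Theorem 1(a) gives $\sigma_S(\varphi_{x,h})\le CL^2n^{-1/2}h^{-2}$, while $h_0^3=L^3n^{-1/2}$. Hence (12) holds for every $f-g^{(i)}$.

*Step 1: locating the edge.* Fix $y\in\Sigma$ with $\alpha=|f_1(y)|\ge K_1h_0$. Put
$$\Lambda=L^6/\alpha^2,\qquad t_0=1,\qquad t_i=\Lambda^{1/3}F(t_{i-1}),\qquad\rho_i=\sqrt{t_i}.$$
Then $t_1=(h_0^6/\alpha^2)^{1/3}\le h_0^{4/3}$, so the sequence $t_i$ decreases. Induction with (9) gives $\tau_i\le t_i\le\Lambda^{1/2}\tau_i$. Therefore $n^{-1/4}\le\rho_i\le h_0^{1/2}$ for $i\ge1$, and
$$\alpha^2t_r\le L^3\tau_r.\tag{14}$$

We claim that, for $1\le i\le r$, the surface $S_i$ is $K_2\rho_i$-tangent to $(z,\nu_\Sigma(z))$ for all $z\in\Sigma\cap\mathbb B(y,\rho_i)$.

Take such a $z$, and let $\psi\in\mathcal F_0$ be the neighbor of $\psi_{z,\nu_\Sigma(z),\rho_i}$. If $i>1$, then by induction $S_{i-1}$ is $2K_2\rho_{i-1}$-tangent to the center and direction of $\psi$. If $i=1$, then $\rho_{i-1}=1$. In both cases Lemma 2 gives
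$$V_{S_{i-1}}(\psi)\le CL^3t_i^{-3}F(t_{i-1})^3=C\alpha^2L^{-3}.$$
By (13),
$$|\langle f-g^{(i)},\psi_{z,\nu_\Sigma(z),\rho_i}\rangle|\le C\alpha L^{-1/2}+C/n\le\alpha/2 .$$
Lemma 4(c) now proves the claim.

*Step 2: the error.* Let $u=f-\tilde f$. For $y\in\Sigma$ and $|t|\le4h_0$, write $x_t=y+t\nu_\Sigma(y)$. If $|f_1(y)|<K_1h_0$, then $|u(x_t)|\le Ch_0$ by Lemma 4(a).

Otherwise, Step 1 gives $|d_{S_r}(y)|\le K_2^2t_r$ and $|\partial_td_{S_r}(x_t)|\ge1/2$. So neither edge meets the two segments $2K_2^2t_r<\pm t\le4h_0$. On each segment $u$ is Lipschitz, and it is $O(h_0)$ at the outer endpoint by Lemma 4(a). Hence it is $O(h_0)$ on the whole segment. Between the segments, $|u|\le C\alpha$. By (14), in both cases
$$\int_{-3h_0}^{3h_0}u(x_t)^2\,dt\le Ch_0^3+CL^3\tau_r .$$
Integrate over $\Sigma$ in normal coordinates and add Lemma 4(b). Since $h_0^3=L^3n^{-1/2}\le L^3\tau_r$, we obtain $\|u\|_2^2\le CL^3\tau_r$. □

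### 4.3 Analysis of the MSE rate

We now show that no scan improves on Theorem 3 by more than logarithmic factors, even if it uses all lines in space.

**Theorem 4** *In both noise models, for all large $n$, all $D\in[n,\infty]$ and all $r\ge1$,*
$$\mathcal M_r(n,D)\ge c(\log n)^{-6}\,\tau_r .$$
*The bound already holds for convex bodies of a known constant density.*

The proof uses a random surface with one generation of perturbations for each pass. We show that most of generation $i$ is still undetermined after pass $i$. Consequently, pass $i+1$ cannot be aimed well enough to reveal generation $i+1$.

**The random object.** Let $\rho_0=1/4$, and let $\rho_1,\rho_2,\dots$ be finitely many dyadic numbers with $n^{-1/2}\le\rho_{i+1}\le\rho_i/2$ and $\rho_1\le n^{-1/6}$. Let $\mathcal Q_0$ consist of the square $Q_0=[-\frac18,\frac18)^2$. The *children* of $Q\in\mathcal Q_i$ are the half-open squares of side $\rho_{i+1}$ that tile the concentric square $\frac12Q$. Together they form $\mathcal Q_{i+1}$, so
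$$\#\mathcal Q_i=4^{-i-2}\rho_i^{-2}.$$

Fix a smooth function $0\le w\le1$, supported in $(-\frac12,\frac12)^2$ and equal to 1 on $[-\frac14,\frac14]^2$. Let the vectors $\xi_Q=(\xi_Q^0,\xi_Q^1,\xi_Q^2)$ be independent and uniform on $[-1,1]^3$. For $Q\in\mathcal Q_i$ with center $x_Q$, set
$$k_Q(x')=c_0\rho_i^2\,w(z)\,(\xi_Q^0+\xi_Q^1z_1+\xi_Q^2z_2),\qquad z=(x'-x_Q)/\rho_i .$$
Put $H_0=(\frac14-|x'|^2)^{1/2}$ and $H_{i+1}=H_i+\sum_{Q\in\mathcal Q_i}k_Q$. Let $B$ be the ball of radius $1/2$ with its upper boundary over $Q_0$ replaced by the last of these graphs.

Each $k_Q$ is affine on $\frac12Q$. So at any point at most one $k_Q$ has a nonzero Hessian, and the whole perturbation has $C^2$ norm $O(c_0)$. For a small absolute constant $c_0$, all the $H_i$ are uniformly concave on $Q_0$, and $B$ is convex with principal curvatures in $[1,4]$. By Blaschke's rolling theorem, $B$ satisfies the ball condition. Hence $f=c_1\chi_B\in\mathcal E^2(A)$ for a fixed $c_1\in(0,1]$.

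For $Q\in\mathcal Q_i$, define
$$X_Q=\{x:\ x'\in Q,\ |x_3-H_i(x')|\le3c_0\rho_i^2\}.$$
This set depends only on the parameters of the strict ancestors of $Q$. Since $|k_Q|\le2c_0\rho_i^2$, it contains the corresponding sets of all descendants. Changing $\xi_Q$ alters $f$ only inside $X_Q$.

Every line satisfies
$$\sum_{Q\in\mathcal Q_i}|\ell\cap X_Q|\le C\rho_i.\tag{15}$$
Indeed, consider $x_3-H_i(x')$ as a function of arc length on the line. Its first derivative is bounded away from zero if the line is nearly vertical, and its second derivative is bounded away from zero otherwise.

The sets $X_Q$, $Q\in\mathcal Q_i$, have total volume at most $C\rho_i^2$. Thus every admissible scan satisfies
$$\mathbb E\sum_{Q\in\mathcal Q_i}\sum_j\int|\ell\cap X_Q|\,dm_j\le C\min(n\rho_i,D\rho_i^2)=C\rho_i^3\Phi(\rho_i).\tag{16}$$
Here and below, $\mathbb E$ includes the average over the object.

**Lemma 5** *Fix $Q\in\mathcal Q_i$, the parameters of its strict ancestors, and a line $\ell$. The average over $\xi_Q$ of $\sum_{Q'}|\ell\cap X_{Q'}|^2$, where $Q'$ runs over the children of $Q$, is at most*
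$$CL\,\rho_{i+1}^4\rho_i^{-3}\,|\ell\cap X_Q| .$$

**Proof.** The sum is at most the measure of the pairs $x,\tilde x\in\ell\cap X_Q$ that both lie over $\frac12Q$ and within vertical distance $3c_0\rho_{i+1}^2$ of the graph of $H_{i+1}$.

Fix a pair. Subtracting its two conditions confines $(\xi_Q^1,\xi_Q^2)$ to a strip of width $C\rho_{i+1}^2/(\rho_i|x'-\tilde x'|)$. Given these two coordinates, $\xi_Q^0$ is confined to an interval of length $C\rho_{i+1}^2/\rho_i^2$. Since $H_{i+1}$ is Lipschitz, the conditions also force $|x-\tilde x|\le C|x'-\tilde x'|+C\rho_{i+1}^2$. So their probability is at most
$$C\,\frac{\rho_{i+1}^2}{\rho_i^2}\,\min\Big(1,\ \frac{\rho_{i+1}^2}{\rho_i|x-\tilde x|}\Big).$$
Integrate in $\tilde x$ and then in $x$. □

Define
$$I_k(Q)=\sum_{j\le k}\int|\ell\cap X_Q|^2\,dm_j .$$

**Lemma 6** *Fix all parameters except $\xi_Q$, and let $\xi,\tilde\xi$ be two values of $\xi_Q$. Assume that $Q\ne Q_0$ or $k=0$. Let $G\ge0$ be a bounded function of the auxiliary randomness and the data of the first $k$ passes. Then*
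$$\mathbb E_\xi\big[G;\ I_k(Q)\le L^{-2}\big]\le e\,\mathbb E_{\tilde\xi}G+Cn^{-5}\sup G .$$

**Proof.** For $k=0$ the two laws coincide. Otherwise let $\Delta=P(f_\xi-f_{\tilde\xi})$, so that $|\Delta(\ell)|\le|\ell\cap X_Q|\le Cn^{-1/6}$. Let $Z=\sum_{j\le k}Z_j$ be the log-likelihood ratio of $\xi$ against $\tilde\xi$, split by passes, and put $t=5L$. Given the past, $\log\mathbb E_\xi e^{tZ_j}$ equals
$$\frac{t^2+t}2\int\Delta^2dm_j\quad\text{in (W)},\qquad\int e^{-Pf_\xi}\big[e^{-t\Delta}-1+t(e^\Delta-1)\big]dm_j\quad\text{in (P)}.$$
Since $t|\Delta|\le1$ and $f_\xi\ge0$, both are at most $2t^2\int\Delta^2dm_j$. Hence $\mathbb E_\xi\exp(tZ-2t^2I_k(Q))\le1$, and
$$\mathbb P_\xi\big(Z>1,\ I_k(Q)\le L^{-2}\big)\le e^{50}n^{-5}.$$
Finally, $\mathbb E_\xi[G;\,Z\le1]\le e\,\mathbb E_{\tilde\xi}G$. □

**Proof of Theorem 4.** Suppose first that $r\le r_*$, so that $4^r\le4L^{3/2}$. We use the generations $0,\dots,r$. Let $\rho_{i+1}$ be the largest dyadic number with
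$$\rho_{i+1}\le\rho_i/2,\qquad\rho_{i+1}^6\,\Phi(\rho_i)\le L^{-6}.$$
Then $\rho_1\le n^{-1/6}$ and $\rho_{i+1}^2\ge\frac14\min(\rho_i^2,L^{-2}F(\rho_i^2))$. Induction with (9) gives
$$\rho_i^2\ge4^{-i-2}L^{-3}\tau_i\ge1/n.\tag{17}$$

*Step 1: most squares stay dark.* Call $Q\in\mathcal Q_i$ *dark* if $I_i(Q)\le L^{-2}$. Let $\pi_i$ be the expected fraction of $\mathcal Q_i$ that is not dark. Then $\pi_0=0$.

Fix $Q\in\mathcal Q_i$ with $i<r$, and fix all parameters except $\xi_Q$. Let $G_\xi=\sum_{Q'}I_{i+1}(Q')$, where the sets $X_{Q'}$ of the children are computed with $\xi_Q=\xi$. We have $G_\xi\le4n$. The exposure $m_{i+1}$ is chosen before pass $i+1$ is observed, so $G_\xi$ depends only on the auxiliary randomness and the data of the first $i$ passes.

Apply Lemma 6 with $k=i$ and $G=G_\xi$, and average over independent uniform $\xi$ and $\tilde\xi$. Under $\mathbb P_{\tilde\xi}$ the exposures do not depend on $\xi$. Lemma 5 therefore applies to the average over $\xi$ on the right-hand side. After averaging over the other parameters, we get
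$$\mathbb E\Big[\sum_{Q'}I_{i+1}(Q');\ Q\text{ dark}\Big]\le CL\frac{\rho_{i+1}^4}{\rho_i^3}\,\mathbb E\sum_{j\le i+1}\int|\ell\cap X_Q|\,dm_j+Cn^{-4}.$$
By (16), the sum of the right-hand side over $Q\in\mathcal Q_i$ is at most $CL\rho_{i+1}^4\Phi(\rho_i)+Cn^{-3}$. All squares in $\mathcal Q_i$ have equally many children, so Markov's inequality yields
$$\pi_{i+1}\le\pi_i+C4^iL^3\rho_{i+1}^6\Phi(\rho_i)+n^{-2}\le\pi_i+CL^{-3/2}.$$
Hence $\pi_r\le1/2$.

*Step 2: dark squares cause error.* Let $Q\in\mathcal Q_r$. Pair the value $\xi$ of $\xi_Q$ with the value $\tilde\xi$ obtained by replacing $\xi^0$ with $\xi^0-\operatorname{sgn}\xi^0$. This map preserves the uniform law. The difference $f_\xi-f_{\tilde\xi}$ is supported in $Q\times\mathbb R$, and its squared norm is $4c_2\rho_r^4$ for a constant $c_2>0$.

Let $\mathcal A_\xi$ be the event that $\int_{Q\times\mathbb R}|\tilde f-f_\xi|^2\ge c_2\rho_r^4$. By the triangle inequality, $\mathcal A_\xi^c\subset\mathcal A_{\tilde\xi}$. Lemma 6, with $k=r$ and $G$ the indicator of $\mathcal A_\xi^c$, gives
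$$\mathbb P_\xi(Q\text{ dark})\le\mathbb P_\xi(\mathcal A_\xi)+e\,\mathbb P_{\tilde\xi}(\mathcal A_{\tilde\xi})+Cn^{-5}.$$
Average over the object and sum over $Q$. Using $\pi_r\le1/2$ and (17), we obtain
$$\mathbb E\|\tilde f-f\|_2^2\ge c\rho_r^4\,\#\mathcal Q_r\ge c\,16^{-r}L^{-3}\tau_r\ge cL^{-6}\tau_r .$$

*Step 3: many passes.* Let $r>r_*$. Use only the generations 0 and 1, with $\rho_1$ the largest dyadic number such that $\rho_1^2\le L^{-2}\tau_\infty$. Now call $Q\in\mathcal Q_1$ dark if $I_r(Q)\le L^{-2}$. By (15) and (16),
$$\mathbb E\sum_{Q\in\mathcal Q_1}I_r(Q)\le C\rho_1^4\Phi(\rho_1).$$
The expected fraction of squares that are not dark is therefore at most
$$CL^2\min(n\rho_1^4,D\rho_1^5)\le CL^{-2}.$$
Step 2, applied to $\mathcal Q_1$, bounds the risk below by $c\rho_1^2\ge cL^{-2}\tau_\infty$. Since $\tau_r\le2\tau_\infty$, the proof is complete. □

**Corollary 1** *Assume (T) and $n\le D\le\infty$. With unlimited passes, the minimax MSE is $n^{-1/2}+D^{-2/5}$ up to powers of $\log n$, both for all lines and for sources on $\Gamma$. To reach this rate within a factor $(\log n)^b$, for a fixed $b>3$, a number of passes of order $\log\log n$ is necessary and sufficient.*

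**Proof.** The rate and the sufficiency of $r_*$ passes follow from Theorems 3 and 4 and (10). Suppose that $\mathcal M_r\le CL^b\tau_\infty$. Then Theorem 4, (10) and $\tau_\infty\le n^{-2/5}$ give $n^{\frac25 6^{-r}}\le CL^{b+6}$. Hence $r\ge(1-o(1))\log_6L$. □

## 5 Appendix: Proofs of Lemmas 3 and 4

**Proof of Lemma 3.** Write $q=q_S$ and $V=V_S(\psi)$. In model (W), take $\hat c_\psi=Y(U\psi/q)$. By (5), it is Gaussian with mean $\langle f,\psi\rangle$ and variance $V$, and the claim follows.

In model (P), let $\bar q=\int q\,d\mu$ and $K=\lceil CL\rceil$. Draw $\lfloor\bar q/K\rfloor$ independent rays with law $q\,d\mu/\bar q$, and give each of them exposure $K$. By random thinning, split the count on a ray $\ell$ into independent Poisson variables $N_1,\dots,N_K$ with mean $e^{-Pf(\ell)}$. Put
$$T=-4+\sum_{k=1}^K\frac1k\prod_{j\le k}(1-e^{-4}N_j).$$
Since $|Pf|\le4$, the number $p=e^{-4-Pf(\ell)}$ lies in $[e^{-8},1]$. Given $\ell$, each factor has mean $1-p$ and second moment $(1-p)^2+e^{-4}p\le1-c$. Summing the series for $-\log p$, with the constant in $K$ large, gives
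$$\mathbb E[T\mid\ell]=Pf(\ell)+O(n^{-4}),\qquad\mathbb E[T^2\mid\ell]\le C .$$

The pointwise bounds in the proof of Theorem 1 give $|U\psi|\le Cn^{5/4}$. So the variables $\bar q\,T\,U\psi(\ell)/q(\ell)$ have mean $\langle f,\psi\rangle+O(n^{-2})$ and second moment at most $C\bar qV$.

Split these variables into $\lceil CL\rceil$ equal groups, discarding any remainder. Each group mean has variance at most $CL^2V$. Let $\hat c_\psi$ be the median of the group means (see [18]). By Chebyshev's inequality, each group mean is within $CLV^{1/2}$ of its expectation with probability at least $3/4$. By Hoeffding's inequality, the same holds for the median with probability at least $1-n^{-14}$. □

**Proof of Lemma 4.** Write $g_1$ for the jump function of $g$. Let $z\in S$ and $x_\pm=z\pm h_0\nu_S(z)$. The balls of radius $h_0$ about $x_\pm$ lie on opposite sides of $S$, so
$$\langle g,\varphi_{x_-,h_0}-\varphi_{x_+,h_0}\rangle=g_1(z)+O(h_0).$$
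By (12), replacing $g$ with $f$ changes the left side by at most $2h_0$. The resulting quantity is bounded by the oscillation of $f$ on $\mathbb B(z,2h_0)$. Therefore
$$|g_1(z)|\le Ch_0+|f_1(z)|\,\chi_{\{\operatorname{dist}(z,\Sigma)\le2h_0\}},\qquad z\in S.\tag{18}$$

(a) For $x\in\Omega$, (12) bounds $|u(x)|$ by $h_0$ plus the oscillations of $f$ and $g$ on $\mathbb B(x,h_0)$. Each oscillation is $O(h_0)$, plus the size of the jump if the ball meets the corresponding edge. Now use (18). Outside $\Omega$, $u$ vanishes.

(b) By (a), the points of the region within $h_0$ of $S$ contribute at most $Ch_0^3$. Suppose that $x\in\Omega$ is at distance $s\ge h_0$ from $\Sigma\cup S$. Then $u$ is $C^2$ in the open ball of radius $h=\min(s,h_0^{3/4})$ about $x$. Since $\varphi$ is even, (12) gives
$$|u(x)|\le Ch^2+h_0^3/h^2\le Ch_0^{3/2}+h_0^3/s^2 .$$
The set where $s\simeq2^jh_0$ has volume at most $C2^jh_0$. Squaring and summing over $j\ge0$ gives the bound $Ch_0^3$.

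(c) Let $\beta\ge\alpha$ be the maximum of $|f_1|$ on $\Sigma\cap\mathbb B(y,\rho)$, attained at $z_*$. In graph coordinates at $y$, the restriction of $f_1$ to $\Sigma$ has bounded $C^2$ norm. Its gradient at $y$ is therefore at most $C(\beta/\rho+\rho)$. Taylor's formula bounds it by $C(\beta+\rho^2)$ on the coordinate disc of radius $3\rho$. The Lipschitz bound then gives
$$|f_1|\le C(\beta+\rho^2+h_0)\le C\beta\qquad\text{on }\Sigma\cap\mathbb B(y,3\rho+2h_0).$$
By (18), $|g_1|\le C\beta$ on $S\cap\mathbb B(y,3\rho)$.

Let $\nu_*=\nu_\Sigma(z_*)$ and $\psi=\psi_{z_*,\nu_*,\rho}$. The corresponding function $\Psi$ is supported in $\mathbb B(y,3\rho)$. Apply Lemma 1 to both $f$ and $g$. If $K_1$ is large, then
$$\rho^{-2}\int_S|g_1\Psi|\,dS\ge\beta-\alpha/2-C\rho^2\ge\beta/4 .$$
Hence $S\cap\operatorname{supp}\Psi$ has area at least $c\rho^2$.

Pick a point $p$ of this set, and let $\gamma$ be the angle between $\nu_S(p)$ and $\nu_*$. The set lies within $C\rho^2$ of the tangent plane of $S$ at $p$. It also lies in a slab of thickness $C\rho^2$ normal to $\nu_*$. Its projection onto that tangent plane is thus contained in a rectangle with sides $C\rho$ and $C\rho^2/\sin\gamma$. Comparing areas gives $\sin\gamma\le C\rho$.

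Finally, every $z\in\Sigma\cap\mathbb B(y,\rho)$ satisfies
$$|z-p|\le4\rho,\qquad|(z-p)\cdot\nu_*|\le C\rho^2,\qquad|\nu_\Sigma(z)-\nu_*|\le C\rho .$$
Taylor's formula for $d_S$ at $p$ shows that $S$ is $K_2\rho$-tangent to $(z,\nu_\Sigma(z))$, with $K_2$ depending only on $A$. □
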